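\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathptmx,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Boost-invariant lotteries can be almost stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{frontier} show that no stable marriage mechanism is boost-invariant.
We ask how much instability this axiom forces.
For $n$ men and $n$ women with arbitrary strict preferences, we construct a lottery over deterministic, individually rational mechanisms, each exactly boost-invariant for both sides, that leaves at most $5n^{7/4}$ blocking pairs in expectation at every profile.
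The expected share of pairs that block therefore vanishes at a polynomial rate.
In contrast, every deterministic mechanism that is individually rational, boost-invariant and nonbossy has a profile at which it matches nobody and $n^2-O(n^{3/2})$ pairs block.
\end{abstract}

\section{Introduction}

We study the marriage market of \citet{gale}, in which men and women rank one another and may remain single.
A matching is stable if nobody has an unacceptable partner and no man and woman block it by preferring each other to their assignments.
When the rankings have to be elicited, stability conflicts with incentives: by the theorem of \citet{roth}, a stable mechanism cannot be strategy-proof for both sides.

\citet{frontier} show that the conflict persists under a weaker axiom.
An agent \emph{boosts} an assignment by moving it weakly up the ranking, leaving everything above its new position in place and arranging the remaining options at will.
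A mechanism is \emph{boost-invariant} if an agent who boosts his or her assignment always keeps it.
These misrepresentations come from \citet{chen17}, and the axiom from \citet{ttc}.

The impossibility theorem produces one blocking pair at one profile.
It does not say whether a boost-invariant mechanism must sometimes leave a sizable share of the market blocking.
We ask whether the axiom can be kept exactly while that share becomes polynomially small at every profile.

It can, if the matchmaker may draw the mechanism at random.
With $n$ agents on each side, Theorem~\ref{thm:main} gives a lottery over individually rational, boost-invariant mechanisms whose expected number of blocking pairs is at most $5n^{7/4}$ at every profile.
The axiom holds for each realization, even for agents who know the draw and all other reports.
The mechanism hides most pairs, cuts a few lists short, runs deferred acceptance (DA), and then dissolves every couple that would not survive some boost by the woman.
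The last step secures the axiom for both sides.
The first two ensure that it dissolves few couples.

These mechanisms can be bossy: an agent may change the assignments of others without changing his or her own.
Theorem~\ref{thm:nonbossy} shows that a matchmaker who allows neither lotteries nor bossiness is at the opposite extreme.
Under individual rationality and boost-invariance, the worst-case share of blocking pairs then tends to one.

The closest work counts blocking pairs under stronger incentive axioms.
\citet{ks} prove that, for deterministic mechanisms that are individually rational and weakly group strategy-proof, the smallest worst-case count is exactly $(n-1)^2$.
Their class contains the individually rational mechanisms that are strategy-proof and nonbossy.
Theorem~\ref{thm:nonbossy} obtains the same leading term with boost-invariance in place of strategy-proofness.
For two-sided strategy-proofness alone, \citet{sugano} computes optimal mechanisms in markets with three agents on each side and proposes an extension to larger markets.
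We know of no earlier bound of the form $O(n^{2-c})$, with $c>0$, that holds at all profiles under exact two-sided boost-invariance.

A second related literature studies approximate incentives in large markets.
\citet{im} and \citet{kp} show that few agents can manipulate DA when the lists on one side are short and randomly drawn, because a rejection chain is then unlikely to return to the agent who started it.
We borrow this idea, together with their practice of revealing random choices only when needed.
Here preferences are arbitrary, so the mechanism itself must supply the randomness that makes chains short, and the remaining violations of the axiom must be removed.
\citet{kmrw} also allow arbitrary preferences.
They obtain approximate stability and approximate truthfulness for students when schools have large capacities.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:conclusion} concludes.

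\section{Model}\label{sec:model}

Let $M$ and $W$ be disjoint, finite, nonempty sets of men and women.
Each agent $i$ has a strict \textbf{preference} $P_i$ over the agents on the other side and the option $i$ of remaining single.
The partners ranked above $i$ are \textbf{acceptable}, and in their order they form the \textbf{list} of $i$.
When we specify only a list, the unacceptable partners are ranked in a fixed default order.
A profile is denoted by $P$, and all profiles are allowed.

A \textbf{matching} $\mu$ is a set of disjoint man--woman couples.
We write $\mu_i$ for the partner of $i$, with $\mu_i=i$ if $i$ is single.
The matching is \textbf{individually rational} if nobody has an unacceptable partner.
A pair $(m,w)$ \textbf{blocks} $\mu$ if $w\,P_m\,\mu_m$ and $m\,P_w\,\mu_w$.
Let $B(\mu,P)$ be the number of blocking pairs, a measure of instability discussed by \citet{eh}.
An individually rational matching with $B(\mu,P)=0$ is \textbf{stable}.

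A \textbf{mechanism} $\varphi$ assigns one matching $\varphi(P)$ to each profile, so mechanisms are deterministic.
It is individually rational, or stable, if all its outcomes are.
It is \textbf{strategy-proof for $i$} if $i$ never prefers $\varphi_i(P_i',P_{-i})$ to $\varphi_i(P)$ under $P_i$.
It is \textbf{nonbossy} \citep{ss} if $\varphi_i(P_i',P_{-i})=\varphi_i(P)$ always implies $\varphi(P_i',P_{-i})=\varphi(P)$.

\begin{Definition}[Boost]
A preference $P_i'$ is a \textbf{boost of $P_i$ at $x$} if every option that $P_i'$ ranks above $x$ has the same rank in $P_i'$ and $P_i$.
\end{Definition}

Equivalently, the sequence of options above $x$ in $P_i'$ is an initial segment of the sequence of options above $x$ in $P_i$.
Hence a boost at $x$ of a boost at $x$ is again a boost at $x$.
Also, two preferences that agree from the top through $x$ are boosts of each other at $x$.

\begin{Definition}[Boost-invariance]
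A mechanism $\varphi$ is \textbf{boost-invariant} if
\[
\varphi_i(P_i',P_{-i})=\varphi_i(P)
\]
for every profile $P$, every $i\in M\cup W$, and every boost $P_i'$ of $P_i$ at $\varphi_i(P)$.
A \textbf{boost-invariant lottery} is a probability distribution, independent of the reports, over boost-invariant mechanisms.
\end{Definition}

The first part is the $\varphi$-boost-invariance of \citet{frontier}.
We evaluate a lottery by fixing an arbitrary profile $P$ and taking the expectation of $B(\varphi(P),P)$ over the draw of $\varphi$.

\subsection{Facts about Deferred Acceptance}

In man-proposing DA, a free man proposes to the best woman on his list who has not yet rejected him, and each woman holds her best acceptable proposal so far.
Denote the outcome by $\varphi^M(P)$.
We use four classical facts.

\begin{itemize}
\item[(F1)] Whatever the order of proposals, DA ends at the stable matching that every man weakly prefers to all stable matchings \citep{gale,mw}.
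\item[(F2)] At a given profile, the same agents are single in all stable matchings \citep[Theorem~2.22]{rs}.
\item[(F3)] Adding a woman to a market makes no man worse off under $\varphi^M$ \citep[Theorem~2.25]{rs}.
\item[(F4)] The mechanism $\varphi^M$ is strategy-proof for every man \citep{df,roth}.
\end{itemize}

\section{The Main Result}\label{sec:main}

Our starting point is the following impossibility theorem.

\medskip
\noindent\textbf{Theorem 0} \citep[Theorem~1]{frontier}\textbf{.}
\emph{There are marriage markets in which no mechanism is both stable and boost-invariant.}
\medskip

We first construct a family of boost-invariant mechanisms, and then show that a random member is close to stable.
A \textbf{seed} is a pair $s=(O,T)$ of subsets of $M\times W$.
Pairs in $O$ are \textbf{open}, and pairs in $T$ are \textbf{traps}.
A pair may be both.

\medskip
\noindent\textbf{The screened deferred acceptance mechanism $\varphi^s$.}

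\noindent\textbf{\emph{Step 1.}}
For each man $m$, find the first woman $w$ on his list for whom $(m,w)$ is a trap.
If there is one, delete her and everyone after her.
Then delete every woman with whom he does not form an open pair.
What remains is his \emph{screened list}.
Let $P^s$ consist of the men's screened lists and the women's unchanged preferences.

\noindent\textbf{\emph{Step 2.}}
Compute the provisional matching $\psi^s(P)=\varphi^M(P^s)$.

\noindent\textbf{\emph{Step 3.}}
Call a couple $(m,w)$ of $\psi^s(P)$ \textbf{firm} at $P$ if
\[
\psi^s_w(Q_w,P_{-w})=m\qquad\text{for every boost $Q_w$ of $P_w$ at $m$.}
\]
The matching $\varphi^s(P)$ consists of the firm couples.
The other couples are dissolved, and their members remain single.

\begin{Proposition}\label{prop:invariant}
For every seed $s$, the mechanism $\varphi^s$ is individually rational and boost-invariant.
\end{Proposition}

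\begin{proof}
Every provisional couple is mutually acceptable, so $\varphi^s$ is individually rational.
Fix $P$, an agent $i$, and a boost $P_i'$ of $P_i$ at $\varphi_i^s(P)$.

\textbf{Case 1.} \emph{The agent is a woman $w$ matched to $m$.}
Every boost of $P_w'$ at $m$, including $P_w'$ itself, is a boost of $P_w$ at $m$.
So $(m,w)$ is a firm couple at $(P_w',P_{-w})$.

\textbf{Case 2.} \emph{The agent is a man $m$ matched to $w$.}
The pair $(m,w)$ is open, and neither $w$ nor any woman above her in $P_m$ forms a trap with $m$.
The women above $w$ in $P_m'$ are an initial segment of those above her in $P_m$.
Thus $w$ stays on his screened list, and his new screened preference is a boost of the old one at $w$.

Fix any boost $Q_w$ of $P_w$ at $m$, possibly $P_w$ itself.
By firmness, $\psi^s$ matches $m$ to $w$ at $(Q_w,P_{-w})$.
Suppose that he obtains $y\ne w$ when he switches to $P_m'$ at this profile.
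We argue as in Proposition~1 of \citet{frontier}.
By (F4), with the new screened preference as the truth, $y$ is above $w$ in that preference.
It is then above $w$ in the old screened preference too, so the switch contradicts (F4) with the old one as the truth.
Hence he still obtains $w$.
Since $Q_w$ was arbitrary, $(m,w)$ is a firm couple at $(P_m',P_{-m})$.

\textbf{Case 3.} \emph{The agent $i$ is single.}
Suppose that $\varphi_i^s(P_i',P_{-i})=j\ne i$.
By individual rationality, $j$ is above $i$ in $P_i'$.
As $P_i'$ is a boost at $i$, the two preferences agree from the top through $j$.
So $P_i$ is a boost of $P_i'$ at $j$.
Case~1 or Case~2, applied at $(P_i',P_{-i})$, gives $\varphi_i^s(P)=j$, a contradiction.
\end{proof}

\begin{Example}\label{ex:small}
Let every pair be open, let there be no traps, and consider these lists.
\begin{center}
\begin{tabular}{cc|cc}
$P_{m_1}$&$P_{m_2}$&$P_{w_1}$&$P_{w_2}$\\ \hline
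$w_2$&$w_1$&$m_1$&$m_2$\\
$w_1$&$w_2$& &$m_1$
\end{tabular}
\end{center}
The provisional couples are $(m_1,w_1)$ and $(m_2,w_2)$.
The second is firm.
The first is dissolved, since $w_1$ would obtain $m_2$ if she appended him to her list.

Man $m_1$ could win $w_1$ by listing only her, so $\varphi^s$ is not strategy-proof.
This report is not a boost at his assignment, which is to remain single.
The mechanism is also bossy: if $w_2$ deletes $m_1$, she keeps $m_2$ and the couple $(m_1,w_1)$ becomes firm.
\end{Example}

Firmness refers to exponentially many reports.
The next lemma attributes every failure of firmness to a single man.

\begin{Lemma}\label{lem:witness}
Suppose that a couple $(m,w)$ of $\psi^s(P)$ is not firm.
Then there is a man $h\ne m$, with $(h,w)$ open, such that DA on $P^s$ does not match $m$ to $w$ after either of the following changes:
\begin{itemize}
\item[(i)] the list of $w$ is replaced by the two-name list $(m,h)$;
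\item[(ii)] $h$ is removed from the market.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\mu=\psi^s(P)$.
Choose a boost $Q_w$ of $P_w$ at $m$ such that $\nu=\psi^s(Q_w,P_{-w})$ has $\nu_w\ne m$.
The boost places no new option above $m$, so $\mu$ is stable at $(Q_w,P^s_{-w})$.
By (F2), $h=\nu_w$ is a man.
He differs from $m$, and $(h,w)$ is open because $w$ is on his screened list.
By (F1), $m$ strictly prefers $\nu_m$ to $w$.

After change (i), $\nu$ is stable: the only man whom $w$ prefers to $h$ is $m$, and he prefers $\nu_m$.
By (F1), DA gives $m$ a partner at least as good as $\nu_m$, and hence not $w$.

For (ii), delete the couple $(h,w)$ from $\nu$.
The result is stable in the screened market without $h$ and $w$, so DA in that market gives $m$ a partner at least as good as $\nu_m$.
By (F3), this remains true when $w$ is put back with her preference $P_w$.
Again $m$ does not obtain $w$.
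\end{proof}

Each list $(m,h)$ is itself a boost of $P_w$ at $m$.
By part (i), testing these lists decides firmness.
Thus $\varphi^s(P)$ can be computed with at most $|M|^2$ runs of DA.

\subsection{Possibility Theorem with Boost-Invariant Lotteries}

\begin{Theorem}\label{thm:main}
For all $M$, $W$ and every integer $\Delta\ge1$, there is a lottery over individually rational, boost-invariant mechanisms such that
\[
\E\,B(\varphi(P),P)\ \le\ 5\min\{|M|,|W|\}\,\Delta^{3/4}
\]
at every profile $P$ whose lists all have length at most $\Delta$.
In particular, if $|M|=|W|=n$, the lottery for $\Delta=n$ leaves at most $5n^{7/4}$ blocking pairs in expectation at every profile.
\end{Theorem}

\begin{proof}
Exchanging the two sides if necessary, assume $|M|\le|W|$.
Draw the seed by tossing two coins for each pair, all independently.
The \emph{$O$-coin} makes the pair open with probability $p$, and the \emph{$T$-coin} makes it a trap with probability $r$, where
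\[
p=\tfrac12\Delta^{-3/4},\qquad r=\Delta^{-5/4}.
\]
By Proposition~\ref{prop:invariant}, every $\varphi^s$ is individually rational and boost-invariant on the full domain.

Fix a profile $P$ with lists of length at most $\Delta$, and let $\mu=\psi^s(P)$.
For a man $h$, let $\mu^{-h}$ be the outcome of DA on $P^s$ without $h$.
Let $b_h$ be the number of women with whom $h$ blocks $\mu$ at $P$, and put
\[
A_h=\{w\in W:\ (h,w)\in O,\ \ \mu_w\ne h,\ \ \mu_w\ne\mu^{-h}_w\}.
\]
By Lemma~\ref{lem:witness}(ii), the woman of each dissolved couple belongs to some $A_h$.
A pair that blocks $\varphi^s(P)$ but not $\mu$ contains a member of a dissolved couple, and each agent belongs to at most $\Delta$ blocking pairs of an individually rational matching.
Therefore
\begin{equation}\label{eq:split}
B(\varphi^s(P),P)\le\sum_{h\in M}\bigl(b_h+2\Delta|A_h|\bigr).
\end{equation}
We fix $h$ and bound the expectation of his term.

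\medskip
\textbf{Step 1.} \emph{We run DA so that coins are inspected only when needed.}

Free men take turns.
In his turn, a man $m$ goes down his original list, resuming after the last woman he visited.
A \emph{visit} to $w$ proceeds as follows.
\begin{itemize}
\item[(a)] Inspect the $T$-coin of $(m,w)$. If the pair is a trap, $m$ remains single for good.
\item[(b)] Otherwise, if $w$ prefers her current assignment (possibly being single) to $m$, he moves on. The $O$-coin is not inspected.
\item[(c)] Otherwise, inspect the $O$-coin. If the pair is open, $w$ accepts $m$ and releases the man she holds, if any. If it is not open, $m$ moves on.
\end{itemize}
A turn ends when the man is accepted, is trapped, or exhausts his list.
In case (b), either $w$ is absent from his screened list or she would reject him at once.
The procedure is therefore a run of DA on $P^s$.

In the \emph{first phase}, the men other than $h$ take turns, according to a fixed rule, until none can move.
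In the \emph{second phase}, $h$ takes a turn, and each further turn belongs to the man just released.
By (F1), the two phases end at $\mu^{-h}$ and $\mu$, respectively.

No pair is visited twice, and the next coin to be inspected is determined by the values already seen.
This has two consequences.
First, for any collection of inspections selected on the basis of the past, the expected number of successes is $p$ times (for $O$-coins) or $r$ times (for $T$-coins) the expected number of inspections.
Second, conditional on the complete record of the run, the uninspected coins retain their original distribution.

\medskip
\textbf{Step 2.} \emph{We bound the length of the second phase and the number of times that $h$ is released.}

Let $V$ be the number of visits in the second phase, $N$ the number of acceptances in it, and $D$ the number of times that $h$ is released.
Every visit inspects a $T$-coin, and a trap in the second phase ends the run.
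Hence $r\,\E V\le1$.
Each visit inspects at most one $O$-coin, and acceptances are the successes of these inspections, so
\begin{equation}\label{eq:N}
\E N\le p\,\E V\le p/r.
\end{equation}

A release of $h$ is a successful inspection of an $O$-coin at the woman who currently holds him.
During another man's turn there is at most one such woman, and she is visited at most once.
The second phase contains at most $N$ turns of other men, since each follows an acceptance.
There are thus at most $N$ inspections of this kind, and
\begin{equation}\label{eq:D}
\E D\le p\,\E N\le p^2/r.
\end{equation}

\medskip
\textbf{Step 3.} \emph{We bound $\E|A_h|$.}

Let $w\in A_h$.
If the $O$-coin of $(h,w)$ was inspected, then $w$ accepted $h$, because the pair is open.
She later released him, because $\mu_w\ne h$.
At most $D$ members of $A_h$ are of this kind.

Every member of $A_h$ accepted somebody in the second phase, because $\mu_w\ne\mu_w^{-h}$.
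The record of the run determines the set of women who accepted somebody in that phase and whose $O$-coin with $h$ was not inspected.
This set has at most $N$ members.
Given the record, each of them forms an open pair with $h$ with probability $p$.
By \eqref{eq:N} and \eqref{eq:D},
\begin{equation}\label{eq:A}
\E|A_h|\le\E D+p\,\E N\le 2p^2/r.
\end{equation}

\medskip
\textbf{Step 4.} \emph{We bound $\E b_h$.}

Let $I$ be the number of $O$-coins inspected during the visits of $h$.
He is accepted at most $D+1$ times, so $p\,\E I\le1+\E D$.

Suppose that no woman on his list forms a trap with him.
Then he visits every woman whom he prefers to $\mu_h$.
If $(h,w)$ blocks $\mu$, then $w$ prefers $h$ to her final assignment, and hence to her assignment at the time of his visit.
That visit inspects an $O$-coin, so $b_h\le I$.

The probability that some woman on his list does form a trap with him is at most $r\Delta$, and in any case $b_h\le\Delta$.
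Using \eqref{eq:D},
\begin{equation}\label{eq:b}
\E b_h\le\E I+r\Delta^2\le\frac1p+\frac pr+r\Delta^2.
\end{equation}

\medskip
Substituting \eqref{eq:A} and \eqref{eq:b} into \eqref{eq:split} gives
\begin{align*}
\E\,B(\varphi^s(P),P)
&\le|M|\Bigl(\frac1p+\frac pr+r\Delta^2+\frac{4\Delta p^2}{r}\Bigr)\\
&=|M|\Bigl(2\Delta^{3/4}+\tfrac12\Delta^{1/2}+\Delta^{3/4}+\Delta^{3/4}\Bigr)
\le5|M|\Delta^{3/4}.\qedhere
\end{align*}
\end{proof}

\begin{Remark}
The market need not be balanced.
With $\Delta=\max\{|M|,|W|\}$, the expected share of the $|M||W|$ pairs that block is at most $5\Delta^{-1/4}$ at every profile.
It vanishes as soon as one side grows.
The bound concerns large markets, and with our constant it is informative only for $\Delta>625$.
\end{Remark}

\begin{Remark}
A matchmaker with a prior does not need a lottery.
Let $|M|=|W|=n$ and take any distribution over profiles, however correlated.
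Averaging Theorem~\ref{thm:main} over it shows that some fixed seed leaves at most $5n^{7/4}$ blocking pairs in expectation over profiles.
The resulting deterministic mechanism is boost-invariant at every profile, whether or not the prior is correct.
\end{Remark}

\subsection{Impossibility Theorem with Nonbossiness}

For deterministic nonbossy mechanisms, the worst case is almost as bad as it can be.

\begin{Theorem}\label{thm:nonbossy}
Let $|M|=|W|=n$, and let $\varphi$ be a deterministic mechanism that is individually rational, boost-invariant and nonbossy.
There is a profile at which $\varphi$ matches nobody and at least $n^2-4n\lceil\sqrt n\,\rceil$ pairs block.
\end{Theorem}

The proof lengthens the lists while keeping the outcome empty.
Its second step is a parity argument.
Related cancellations over a cube of reports are used by \citet{afpt} for impartial selection and by \citet{ks} for matching.

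\begin{proof}
\textbf{Step 1.} \emph{We record the effect of appending one name.}

By boost-invariance and nonbossiness, a boost at one's own assignment leaves the entire matching unchanged.
Let $P^+$ arise from $P$ by appending one name to the list of $i$.
Then $\varphi(P^+)=\varphi(P)$ in each of the following cases.
\begin{itemize}
\item[(a)] At $P$ or at $P^+$, agent $i$ is matched to a name on the shorter list. Here the two preferences are boosts of each other at that name.
\item[(b)] Agent $i$ is single at $P^+$. Here $P_i$ is a boost of $P_i^+$ at $i$.
\end{itemize}
In particular, appending somebody who does not list $i$ never changes the outcome, since individual rationality forces (a) or (b).

\medskip
\textbf{Step 2.} \emph{We create mutually acceptable pairs without matching anybody.}

Suppose that $\varphi(P)$ is empty.
Let $C$ be a nonempty set of agents, and let $f:C\to C$ be such that, for each $i\in C$, agent $f(i)$ lists $i$ but $i$ does not list $f(i)$.
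For $X\subseteq C$, let $P^X$ be the profile in which every $i\in X$ appends $f(i)$.
We claim that $\varphi(P^X)$ is empty for some nonempty $X$.

Let $F(X)$ be the set of agents in $C$ whom $\varphi(P^X)$ matches to a name on their list in $P$.
Fix an order on $C$.
If $F(X)\ne\emptyset$, take its first member, and add that agent to $X$ if absent or remove that agent if present.
By (a), this changes neither the matching nor $F(X)$.
The operation thus pairs off the sets $X$ with $F(X)\ne\emptyset$.
Since $2^{|C|}$ is even, the number of sets with $F(X)=\emptyset$ is even as well.
The empty set is one of them, so there is a nonempty $X$ with $F(X)=\emptyset$.

At $P^X$, no $i\in X$ is matched to $f(i)$, for that would put $f(i)$ in $F(X)$.
By individual rationality, all members of $X$ are therefore single.
Removing their appended names one at a time and using (b), we obtain $\varphi(P^X)=\varphi(P)$.
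This proves the claim.

\medskip
\textbf{Step 3.} \emph{We repeat this until almost all pairs are mutually acceptable.}

Let $k=\lceil\sqrt n\,\rceil$.
Start with empty lists, and call every agent \emph{active}.
A man--woman pair is \emph{blank} if neither member lists the other.
Say that $j$ \emph{courts} $i$ if both are active, $j$ lists $i$, and $i$ does not list $j$.
We maintain three conditions, all true at the start: the outcome is empty, each agent is courted by at most one agent, and each agent courts at most $k$ agents.
While some agent is active, make the first of the following moves that applies.
\begin{enumerate}
\item If an active agent forms blank pairs with fewer than $k$ active agents, make that agent inactive.
\item If an active agent $i$ is not courted, consider the active agents who form blank pairs with $i$.
There are at least $k$ of them, and together they court at most $n-1<k^2$ agents, none twice.
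So one of them, $j$, courts fewer than $k$ agents.
Append $i$ to the list of $j$.
The outcome stays empty by Step~1.
\item If every active agent is courted, apply Step~2, with $C$ the set of active agents and $f(i)$ the agent who courts $i$.
Pass to the profile $P^X$ found there.
Some courtships become mutually acceptable pairs, and no new courtship arises.
\end{enumerate}
Each move preserves the three conditions and either deactivates an agent or lengthens a list.
The process therefore ends, with all agents inactive and an empty outcome.

Charge each pair that is not mutually acceptable at the end to whichever member became inactive first.
Just before that moment, the pair was blank or a courtship.
That member then had at most $k-1$ blank pairs with active agents, courted at most $k$ agents, and was courted by at most one.
Each of the $2n$ agents is thus charged at most $2k$ times.
At least $n^2-4nk$ pairs are mutually acceptable, and all of them block the empty matching.
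\end{proof}

\section{Conclusion}\label{sec:conclusion}

Boost-invariance is incompatible with stability, but in a large market the loss can be small.
A lottery over individually rational mechanisms can satisfy the axiom exactly, for both sides and in every realization, while the expected share of blocking pairs is $O(n^{-1/4})$ at every profile.
For a deterministic, individually rational and nonbossy mechanism, the same axiom forces a worst-case share of $1-O(n^{-1/2})$.

This paper leaves two questions unanswered.
The first is the best exponent for boost-invariant lotteries: we have not shown that $7/4$ is optimal.
The second is which freedom accounts for the gap between the two theorems.
Our construction uses both randomization and bossiness, and Theorem~\ref{thm:nonbossy} shows only that they cannot both be given up.
In particular, we do not know whether a single individually rational, boost-invariant mechanism can leave $o(n^2)$ blocking pairs at every profile.

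\end{document}
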